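\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Tight Memory Bounds for Real and Complex\\ Selective State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits a diagonal state space network can copy at a given numerical precision. The network may be deep, nonlinear and selective. Its capacity is a sum, over its channels, of an explicit function of their decay rates, and for strings of length $t$ our upper and lower bounds differ by $O(\log t)$ bits of precision. This shows that the advantage of complex over real parameterizations, previously proved for linear time-invariant models, survives selectivity. For example, for large $R$, a network with $H$ real channels whose rates span a factor $e^R$ needs about $\pi\sqrt{t/(HR\ln 2)}$ bits of precision to copy $t$ bits, whatever its depth and state dimension. One complex channel needs $O(\log t)$. In exact arithmetic and at bounded depth, the rates or Lipschitz constants of a real network must reach $\exp(\Theta((t/H)^{1/3}))$ with selectivity and $\exp(\Theta((t/H)^{1/2}))$ without it, up to factors polynomial in $t$.
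\end{abstract}

\section{Introduction}
State space models are recurrent sequence models whose state evolves linearly, and they are among the main alternatives to attention~\citep{s4}. Many designs use a diagonal transition matrix, whose entries may be real or complex. Early diagonal models were mostly complex~\citep{s4d}. Mamba~\citep{mamba} uses real entries and makes the recurrence \emph{selective}, so that its step size and other coefficients depend on the input. Its authors suggested that complex entries matter for continuous signals and less so for discrete tokens.

Three kinds of limitation bear on this choice. (1) \emph{Counting bounds} say that a model which copies $t$ bits needs $t$ bits of state~\citep{jelassi}. They treat real and complex models alike, and they say nothing once the state dimension reaches $t$. (2) \emph{Conditioning bounds} do separate the two. \citet{ranmilo} proved that a real, linear, time-invariant model with one input needs dimension or weights $\exp(\Omega(t))$ to delay that input by $t$ steps, while a complex model needs only $O(t)$; see also \citet{orvieto}. These arguments rely on linearity, and Ran-Milo et al.\ left the extension to selective models open. (3) \emph{State-tracking bounds} show that modular counting on unbounded inputs needs negative or complex eigenvalues when the precision is fixed~\citep{sarrof,grazzi}. They cover selective networks, but a real counter with $O(\log t)$ bits and a nonlinear readout solves such tasks up to length $t$.

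None of these results tells us whether depth, nonlinearity and selectivity let a real model use a large state as effectively as a complex model does. We answer this question and determine the size of the gap.

Our main argument is analytic. The state of a selective channel is the Laplace transform of a signed measure, evaluated at the decay rates. We count the transforms that can be told apart at a given precision, and we show that a one-layer network can reach and decode essentially that many. The result is a capacity formula that holds for every set of rates, real or complex.

For time-invariant real networks we add an argument based on moments. A binary string of length $t$ is determined by $O(\sqrt t)$ of its moments~\citep{kr,bek}. A stable version of this fact lets a nonlinear readout beat the lower bound for linear readouts, and we show that the resulting bound is optimal at every fixed depth.

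For the expressive power of selective models without limits on precision, see \citet{cirone}. For the memory of noisy linear time-invariant networks, see \citet{ganguli}.

\subsection{Overview of results}
Throughout, $\log$ is to base two, $t\ge2$, and implied constants are absolute.

\paragraph{The model.}
A \emph{spectrum} is a nonempty finite subset $A$ of $\CC_+=\{z:\re z>0\}$ that is closed under conjugation. Its elements are called \emph{rates}. A \emph{channel} with spectrum $A$ has a state $h_s:A\to\CC$, which starts at $h_0=0$ and follows
\begin{equation}\label{eq:update}
h_s(a)=g_s\,e^{-a\Delta_s}\,h_{s-1}(a)+w_s .
\end{equation}
The \emph{controls} are the step size $\Delta_s\ge0$, the gate $g_s\in[-1,1]$ and the write $w_s\in[-1,1]$. Since $h_s(\bar a)=\overline{h_s(a)}$, the state consists of $|A|$ real numbers. The channel is \emph{real} if $A\subset(0,\infty)$, and its \emph{log-range} is then $\ln(\max A/\min A)$. The gate allows negative eigenvalues. The channel is \emph{time-invariant} if $\Delta_s$ and $g_s$ are constants.

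A \emph{network} has $H$ channels in total, arranged in $L$ nonempty layers that are updated from the bottom up. The controls of a channel are arbitrary functions of the position $s$, the current token, and the updated states of lower layers. The output is an arbitrary function of $s$, the token and all updated states. This allows positional encodings, residual connections and any feedforward blocks. A network is real, or time-invariant, if all its channels are. Section~\ref{sec:ext} explains how Mamba layers fit the definition.

A network \emph{copies $t$ bits} if, on every $x\in\{0,1\}^t$ followed by $t$ zeros, it outputs $x_i$ at step $t+i$ for all $i\le t$. We measure the cost of copying in two ways.
\begin{itemize}
\item It copies \emph{at precision $p\ge0$} if it stays correct when, between any two steps, an adversary may change each $h_s(a)$ by at most $2^{-p}$, preserving conjugate symmetry.
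\item It copies \emph{with magnitude $W\ge1$} if in exact arithmetic each output is within $1/3$ of the required bit, all rates satisfy $1/W\le\re a\le|a|\le W$, all step sizes are at most $W$, and the controls and output are $W$-Lipschitz functions of the states in the sup norm.
\end{itemize}
The Lipschitz constant of a linear readout is at most its dimension times its largest weight. Magnitude is therefore a nonlinear counterpart of the quantity studied by \citet{ranmilo}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
Rates & Network & Precision & Magnitude & Source\\
\hline\hline
Complex & linear, time-invariant, $H=1$ & $O(\log t)$ & $O(t)$ & Known\\
\hline
Real & linear, time-invariant, $H=1$ & -- & $\exp(\Omega(t))$ & Known\\
\hline
Real & nonlinear, time-invariant & $\Theta(\sqrt{t/H})$ & $\exp(\Theta((t/H)^{1/2}))$ & Section~\ref{sec:lti}\\
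\hline
Real & nonlinear, selective & $\Theta(\sqrt{t/(HR)})$ & $\exp(\Theta((t/H)^{1/3}))$ & Section~\ref{sec:sel}\\
\hline
\end{tabular}
\caption{The cost of copying $t$ bits with $H$ channels of unrestricted state dimension. The first two rows are due to \citet{ranmilo}. We suppress additive $O(\log t)$ terms in the precision and $\mathrm{poly}(t)$ factors in the magnitude. The last precision entry is for log-range at most $R$, where $R\ge1$, and holds at every depth. The other new entries are for bounded depth.}\label{tab:main}
\end{table}

\paragraph{The bounds.}
Table~\ref{tab:main} lists the consequences of our capacity formula, Theorem~\ref{thm:cap}. Counting suggests that a channel with $N$ rates holds about $Np$ bits. The standard complex initialization, with rates $\frac12+\ii\pi j$, attains this. The standard real initialization, with rates $1,\dots,N$, has capacity only $\Theta(p^2\log(N/p))$ once $N\ge2p$. No real spectrum of log-range $R$ does much better than $\gamma Rp^2$, where
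\[
\gamma=\frac{\ln2}{\pi^2}\approx0.07,
\]
and this constant is sharp as $R,p\to\infty$.

The formula also says when real rates are enough. They lose almost nothing if $N$ is much smaller than $Rp$, and their capacity stops growing at about $2\gamma Rp$ rates. A real network can thus close the gap by adding channels. A selective one can also close it by spreading its rates over an exponentially wide range, which does not help a time-invariant network.

These results concern what a network can represent, and we do not address training. They do not cover a network that exploits one particular rounding rule. We also have not determined the exact dependence on depth in the magnitude bounds, or whether a factor $\log(2L)$ in the time-invariant bound is necessary.

\subsection{Our techniques}
Without perturbations, unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:laplace}
h_t(a)=\sum_{s=1}^t c_s e^{-a\tau_s},\qquad c_s\in[-1,1],\quad \tau_s\ge0,
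\end{equation}
where $c_s=w_sg_{s+1}\cdots g_t$ and $\tau_s=\Delta_{s+1}+\dots+\Delta_t$. Viewing leaky integrators as a Laplace transform is a familiar idea~\citep{shankar}. For us its value is that selectivity and depth affect only the numbers $c_s$ and $\tau_s$. The state is always the restriction to $A$ of a holomorphic function bounded by $t$.

The $\varepsilon$-entropy of bounded holomorphic functions on a fixed compact set is a classical subject, as is its relation to Blaschke products~\citep{kt,widom,fm}. We need estimates that are uniform over all finite spectra and that an online encoder can attain. We obtain both from determinants. The impossibility result uses the maximal-volume principle~\citep{gt}, and the construction uses the nearest-plane decoder of \citet{babai}.

For time-invariant networks the state is a vector of moments of the input. We decode it one bit at a time with a sharply peaked polynomial, following the work of \citet{bek} on Littlewood-type problems and of \citet{kr} on sequence reconstruction. Each bit is recovered exactly before it is subtracted, so errors do not accumulate. For the matching lower bound we make many inputs collide one layer at a time.

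\section{Memory Bounds via Laplace Transforms}\label{sec:sel}
This section treats general selective networks. The argument has three steps.
\begin{enumerate}
\item We estimate the largest determinant that Laplace transforms can produce on a given set of rates.
\item We show that such determinants bound the number of distinguishable states, and that a network can store that many strings.
\item We evaluate the resulting formula on real spectra by an energy estimate.
\end{enumerate}
For a finite set $S\subset\CC_+$, a spectrum $A$ and $p\in\RR$, define
\[
\Pi(S)=\prod_{\{a,b\}\subseteq S,\ a\ne b}\left|\frac{a-b}{a+\bar b}\right|,
\qquad
\Cc_A(p)=\max_{S\subseteq A}\big\{p|S|+\log\Pi(S)\big\}.
\]
The product is over unordered pairs, and each factor lies in $(0,1)$. The set $S$ may be empty and need not be closed under conjugation. In words, each rate in use earns $p$ bits, and each pair of rates pays a penalty for being close.

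\begin{theorem}[Capacity]\label{thm:cap}
Let $A_1,\dots,A_H$ be spectra.
\begin{enumerate}
\item[(i)] If a network of any depth with these spectra copies $t$ bits at precision $p$, then
\[t\le\sum_{c=1}^H\Cc_{A_c}(p+3\log t+5).\]
\item[(ii)] A one-layer network with these spectra copies $t$ bits at precision $p$ whenever
\[t\le\sum_{c=1}^H\Cc_{A_c}(p-3\log t-7).\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Precision of real networks]\label{thm:real}
Let $R\ge1$. Let $p^*$ be the infimum of the precisions at which $t$ bits can be copied by a real network with $H$ channels of log-range at most $R$, with any depth and any state dimension. Then
\[
\sqrt{\frac{t}{\gamma H(R+2)}}-O(\log t)\ \le\ p^*\ \le\ \sqrt{\frac{t}{\gamma HR}}+O(\log t).
\]
\end{theorem}

\begin{theorem}[Magnitude of real networks]\label{thm:mag}
If a real network with $H$ channels and $L$ layers copies $t$ bits with magnitude $W$, then
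\[\log(tW)=\Omega\big((t/(HL^2))^{1/3}\big).\]
Conversely, some one-layer real network with $H$ channels copies $t$ bits with magnitude $t^{O(1)}\exp(O((t/H)^{1/3}))$.
\end{theorem}

\subsection{Determinants of Laplace Transforms}
For $a\in\CC_+$ let $b_a(z)=(z-a)/(z+\bar a)$. This function maps $\CC_+$ conformally onto the unit disc, vanishes at $a$, and has modulus one on the imaginary axis. In this subsection $S=\{a_1,\dots,a_k\}\subset\CC_+$ has $k\ge1$ elements.

\begin{lemma}\label{lem:detup}
If $f_1,\dots,f_k$ are holomorphic on $\CC_+$ and bounded in modulus by $t$, then
\[|\det(f_i(a_j))|\le(t\sqrt k)^k\,\Pi(S).\]
\end{lemma}
\begin{proof}
The function $\det(f_i(z_j))$ is holomorphic and antisymmetric on $\CC_+^k$, and Hadamard's inequality bounds it by $(t\sqrt k)^k$. We show by induction on $k$ that every bounded, holomorphic, antisymmetric $\Phi$ satisfies $|\Phi(a_1,\dots,a_k)|\le\|\Phi\|_\infty\Pi(S)$.

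The case $k=1$ is trivial. For $k>1$, the function $\Phi(a_1,z_2,\dots,z_k)$ vanishes whenever some $z_j$ equals $a_1$. Hence
\[
\Psi(z_2,\dots,z_k)=\frac{\Phi(a_1,z_2,\dots,z_k)}{b_{a_1}(z_2)\cdots b_{a_1}(z_k)}
\]
is holomorphic and antisymmetric. The Schwarz lemma, applied in one variable at a time, gives $\|\Psi\|_\infty\le\|\Phi\|_\infty$. The induction hypothesis for $\Psi$ completes the proof.
\end{proof}

Pure exponentials come within a factor $k^{O(k)}$ of this bound for $t=1$.

\begin{lemma}\label{lem:detlow}
There are $\tau_1>\dots>\tau_k\ge0$ with $|\det(e^{-a_j\tau_i})|\ge(4k)^{-k}\,\Pi(S)$.
\end{lemma}
\begin{proof}
Let $B_i=\prod_{l<i}b_{a_l}$. The matrix $(B_i(a_j))$ is triangular, and its determinant has modulus $\Pi(S)$. By partial fractions,
\[B_i(z)=1+\int_0^\infty e^{-z\tau}\psi_i(\tau)\,d\tau\]
for an exponentially decaying function $\psi_i$. We claim that $\|\psi_i\|_1\le\pi(i-1)$. Bounds of this type are known in control theory~\citep{bd}, and we include a proof.

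We have $b_a'=u_a^2$, where $u_a(z)=\sqrt{2\re a}/(z+\bar a)$ is the Laplace transform of a unit vector of $L^2(0,\infty)$. Therefore
\[
B_i'=\sum_{l<i}u_{a_l}\cdot\Big(u_{a_l}\prod_{m<i,\ m\ne l}b_{a_m}\Big).
\]
The two factors of the $l$th term have equal modulus on the imaginary axis. By Plancherel's theorem they are the Laplace transforms of unit vectors $\alpha_l,\beta_l\in L^2(0,\infty)$. Thus $-\tau\psi_i(\tau)=\sum_{l<i}(\alpha_l*\beta_l)(\tau)$, and Hilbert's integral inequality gives
\[
\|\psi_i\|_1\le\sum_{l<i}\int_0^\infty\!\!\int_0^\infty\frac{|\alpha_l(r)|\,|\beta_l(s)|}{r+s}\,dr\,ds\le\sum_{l<i}\pi\|\alpha_l\|_2\|\beta_l\|_2=\pi(i-1).
\]

So $B_i$ is the Laplace transform of a complex measure $\mu_i$ on $[0,\infty)$ whose total variation is less than $4k$. By multilinearity,
\[
\det(B_i(a_j))=\int\det(e^{-a_j\tau_i})\,d\mu_1(\tau_1)\cdots d\mu_k(\tau_k).
\]
The integrand must have modulus at least $(4k)^{-k}\Pi(S)$ somewhere. The $\tau_i$ at that point are distinct, and we may sort them.
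\end{proof}

\subsection{Counting Distinguishable States}
\begin{lemma}\label{lem:cover}
Let $A$ be a spectrum, and let $K$ be a set of at most $2^t$ functions on $A$ of the form \eqref{eq:laplace}. For every $p\ge0$, the set $K$ can be partitioned into at most $2^{\Cc_A(p+3\log t+5)}$ classes, each of diameter at most $2^{-p}$ in the sup norm.
\end{lemma}
\begin{proof}
Form a real matrix with one row for each $f\in K$, whose entries are $\re f(a)$ and $\im f(a)$ for $a\in A$. Let $D_k$ be the largest absolute value of a $k\times k$ minor. Set $D_0=1$, and set $D_k=0$ if there is no such minor. We have $\re f(a)=(f(a)+f(\bar a))/2$ and $\im f(a)=(f(a)-f(\bar a))/(2\ii)$. Multilinearity in the columns and Lemma~\ref{lem:detup} therefore give $D_k=0$ for $k>|A|$, and
\begin{equation}\label{eq:minor}
D_k\le t^{3k/2}\max_{S\subseteq A,\ |S|=k}\Pi(S)\qquad\text{for }k\le\min(t,|A|).
\end{equation}
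Let $\eta=2^{-p}/5$, and choose $k\in\{0,\dots,t\}$ to maximize $D_k/\eta^k$. In particular $D_k\ge\eta^k$. We will find a partition into at most $(4t/\eta)^kD_k$ classes. This suffices, by \eqref{eq:minor} and the inequality $\log(20t^{5/2})\le3\log t+5$.

If $k=t$, then $(4t/\eta)^kD_k\ge2^t$ and we use singletons. If $k=0$, then $D_1\le\eta$ and one class is enough. Otherwise we have
\[D_{k+1}\le\eta D_k,\qquad D_{k-1}\le D_k/\eta.\]
Let $M$ be a submatrix that attains $D_k$, and let $J$ be its set of columns. For a row $f$, write $f_j$ for its entry in column $j$ and $f_J$ for its restriction to $J$. Write $m_j$ for column $j$ restricted to the rows of $M$. Cramer's rule gives
\[
\|f_JM^{-1}\|_\infty\le1,\qquad\|M^{-1}m_j\|_\infty\le1,\qquad\max_{i,l}|(M^{-1})_{il}|\le1/\eta.
\]
The Schur complement formula gives
\[
|f_j-f_JM^{-1}m_j|\le D_{k+1}/D_k\le\eta.
\]

Tile $\RR^k$ by half-open cubes of side $\eta/k$, and classify $f$ by the cube containing $f_J$. Two rows in one class differ by at most $2\eta+k(\eta/k)=3\eta$ in every column. As complex functions they differ by at most $3\sqrt2\,\eta<2^{-p}$.

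Every point $y$ of an occupied cube satisfies $\|yM^{-1}\|_\infty\le2$. The occupied cubes thus lie in a parallelepiped of volume $4^kD_k$, so there are at most $(4k/\eta)^kD_k$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(i)]
Run the network without perturbations on all $2^t$ strings. For each channel, apply Lemma~\ref{lem:cover} to its states at step $t$. If the stated inequality fails, two distinct strings $x$ and $x'$ fall in the same class in every channel. On input $x$, the adversary can replace the states after step $t$ by those of $x'$. The network then outputs $x'$, a contradiction.
\end{proof}

\subsection{Storing and Decoding a String}\label{sec:store}
\begin{proof}[Proof of Theorem~\ref{thm:cap}(ii)]
Let $q=p-3\log t-7$. The hypothesis forces $q>0$. We show that a channel with spectrum $A$ can store a segment of at least $\min(t,\Cc_A(q))$ bits.

\emph{Choosing the rates.} There is a set $S\subseteq A$ of size $k$, with $1\le k\le t$, such that
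\begin{equation}\label{eq:chooseS}
(q+1)k+\log\Pi(S)\ge\min(t,\Cc_A(q)).
\end{equation}
Indeed, let $S^*$ attain $\Cc_A(q)$, and take $S=S^*$ if $|S^*|\le t$. Otherwise note that $-\log\Pi(S^*)\le q|S^*|$. For a uniformly random $t$-element subset $S$ of $S^*$, the expectation of $-\log\Pi(S)$ is then at most $qt(t-1)/(|S^*|-1)\le qt$. Some such subset satisfies \eqref{eq:chooseS}.

\emph{Allocating bits.} Take $\tau_1>\dots>\tau_k$ from Lemma~\ref{lem:detlow}, and let $v_i=(e^{-a\tau_i})_{a\in S}\in\CC^k$. Let $r_i$ be the Euclidean distance from $v_i$ to the complex span of $v_1,\dots,v_{i-1}$. Then $\prod_ir_i\ge(4k)^{-k}\Pi(S)$. Set
\[
\nu=2t^{3/2}2^{-p},\qquad n_i=\max\big\{0,\lfloor\log(r_i/(4\nu))\rfloor\big\}.
\]
Since $n_i\ge\log(r_i/(8\nu))$ and $k\le t$,
\[
\sum_in_i\ \ge\ \log\Pi(S)+k\big(p-\tfrac52\log t-6\big)\ \ge\ \min(t,\Cc_A(q)).
\]
By hypothesis the numbers $n_i$ of all the channels sum to at least $t$. Decrease some of them so that the sum is exactly $t$. Divide the input into one segment per channel, and divide each segment into consecutive blocks of lengths $n_1,\dots,n_k$.

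\emph{Writing.} The gate is always $1$. On the $j$th bit of one of its blocks, a channel writes $2^{-j}$ times that bit. At all other steps it writes zero. The writes of block $i$ sum to a number $c_i\in2^{-n_i}\mathbb{Z}\cap[0,1)$ whose binary digits are the block.

The step size is zero with two exceptions. At the first bit of a nonempty block $i$, it is $\tau_{i'}-\tau_i$, where $i'$ is the previous nonempty block of the channel, if there is one. At step $t+1$ it is $\tau_i$, where $i$ is the last nonempty block, if there is one. The multipliers in \eqref{eq:update} have modulus at most one. So at each of the steps $t+1,\dots,2t$, the state restricted to $S$ equals
\[
\sum_{i=1}^kc_iv_i+\xi,\qquad\text{where }\|\xi\|_\infty\le2t\,2^{-p}\text{ and hence }\|\xi\|_2\le\nu.
\]

\emph{Reading.} We recover $c_k,\dots,c_1$ in this order. If $n_i=0$, then $c_i=0$. Otherwise subtract the known sum $\sum_{l>i}c_lv_l$, take the inner product with the $i$th Gram--Schmidt unit vector of $v_1,\dots,v_k$, and divide by $r_i$. The result is within $\nu/r_i\le2^{-n_i}/4$ of $c_i$, so rounding gives $c_i$ exactly. The output map thus recovers all of $x$ and returns the required bit.
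\end{proof}

The construction uses the position $s$. One extra channel in a lower layer can supply it: with $g_s=w_s=1$ and $\Delta_s=0$, its state stays within $2t\,2^{-p}<1/2$ of $s$.

\subsection{The Capacity of Real Spectra}
Define
\[
F(N,R,p)=\max_{0\le y\le N}\Big(py-\frac{y^2}{4\gamma R}\Big)=
\begin{cases}
Np-N^2/(4\gamma R)&\text{if }N\le2\gamma Rp,\\
\gamma Rp^2&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:energy}
Let $N$ be a positive integer, $R\ge1$ and $p\ge0$. Every real spectrum $A$ with at most $N$ rates and log-range at most $R$ satisfies
\[\Cc_A(p)\le F\big(N,\,R+2,\,p+\log(p+1)+5\big).\]
Some such spectrum, contained in $[1,e^R]$, satisfies $\Cc_A(p)\ge F(N,R,p)-4$.
\end{lemma}
\begin{proof}
For $S=\{e^{u_1},\dots,e^{u_k}\}$ let $U=-\ln\Pi(S)$. Then $U=\sum_{i<j}G(|u_i-u_j|)$, where
\[
G(u)=-\ln\tanh(u/2)=2\sum_{m\ge1\text{ odd}}\frac{e^{-mu}}m.
\]
The function $G$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/4$. If the $u_i$ are at least $\sigma$ apart, it follows that
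\begin{equation}\label{eq:spaced}
U\le k\sum_{j\ge1}G(j\sigma)\le\frac{\pi^2k}{4\sigma}.
\end{equation}
Take $k=\min(N,\lfloor2\gamma Rp\rfloor)$ and $A=\{e^{iR/k}:0\le i<k\}$, or $A=\{1\}$ if $k=0$. Then
\[\Cc_A(p)\ge pk-\frac{k^2}{4\gamma R}\ge F(N,R,p)-\frac1{4\gamma R},\]
which proves the second claim.

For the first claim let $S$ attain $\Cc_A(p)$. We may assume that $k=|S|\ge1$ and, after rescaling the rates, that all $u_i$ lie in $[0,R]$. Write
\[U=\sum_{m\text{ odd}}\frac{Q_m}m,\qquad Q_m=\sum_{i\ne j}e^{-m|u_i-u_j|}.\]
To bound $Q_m$ we use the weight measure of an interval~\citep{willerton}, namely $\omega=\frac12(\delta_0+\delta_R+m\,du)$ on $[0,R]$. It has mass $1+mR/2$, and direct integration shows that $\int e^{-m|u-v|}\,d\omega(v)=1$ for all $u\in[0,R]$. The kernel $e^{-m|u-v|}$ is positive definite. The Cauchy--Schwarz inequality for this kernel, applied to $\omega$ and $\sum_i\delta_{u_i}$, gives
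\[
k^2\le(Q_m+k)(1+mR/2)\le(Q_m+k)\,m(R+2)/2.
\]
Put $z=2k/(R+2)$. Since also $Q_m\ge0$, we obtain $Q_m\ge kz/m-k\min(1,z/m)$.

The optimality of $S$ implies $U\le pk$. As $U\ge Q_1\ge k(z-1)$, we have $z\le p+1$. Splitting the following sum at $m=p+1$ shows that $\sum_{m\ge1}\min(1,z/m)/m\le3+\ln(p+1)$. Therefore
\[
U\ge\frac{\pi^2k^2}{4(R+2)}-k\big(3+\ln(p+1)\big).
\]
Substituting this into $\Cc_A(p)=pk-U/\ln2$ and using $3/\ln2<5$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For the lower bound we may assume $p\le\sqrt{t/\gamma}$, so that $\log(p+1)=O(\log t)$. Theorem~\ref{thm:cap}(i) and Lemma~\ref{lem:energy} then give $t\le\gamma H(R+2)(p+O(\log t))^2$.

For the upper bound define $q>0$ by $\gamma Rq^2=t/H+4$. Lemma~\ref{lem:energy}, with any $N\ge2\gamma Rq$, provides a spectrum $A\subset[1,e^R]$ with $\Cc_A(q)\ge t/H$. Apply Theorem~\ref{thm:cap}(ii) to $H$ copies of it, with $p=q+3\log t+7$.
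\end{proof}

The formula can also be evaluated on the two standard initializations of \citet{s4d}. The first of them is the default in Mamba. Section~\ref{sec:omitted} contains this calculation and the proof of Theorem~\ref{thm:mag}.

\begin{proposition}\label{prop:init}
Let $p\ge1$. If $A=\{1,\dots,N\}$ and $N\ge2p$, then $\Cc_A(p)=\Theta(p^2\log(N/p))$. If $A=\{\frac12+\ii\pi j:j=-n,\dots,n\}$ and $N=2n+1$, then $N(p-\frac18)\le\Cc_A(p)\le Np$.
\end{proposition}

\subsection{Extension to Other Architectures and Tasks}\label{sec:ext}
The proof of Theorem~\ref{thm:cap}(i) uses only two facts: the states at step $t$ have the form \eqref{eq:laplace}, and nothing else carries information past that step. The bound therefore also holds when the controls depend on all earlier states, when the network may take any number of further steps before answering, and when the task is to return one bit whose index arrives after the string. A buffer of $m$ further numbers in $[-1,1]$, subject to the same perturbations, adds at most $m(p+2)$ to the bound. This accounts for short convolutions.

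In a Mamba layer with input $u_s\in\RR^D$, state $j$ of feature $d$ is multiplied by $e^{-a_{dj}\Delta_{s,d}}$ and receives $\Delta_{s,d}\,u_{s,d}\,(Bu_s)_j$, where $B$ is a fixed matrix. This state equals $\sum_{d'}B_{jd'}h_s^{(d,d')}(a_{dj})$, where the channel $h^{(d,d')}$ has the rates and step size of feature $d$ and writes $\Delta_{s,d}\,u_{s,d}\,u_{s,d'}$. Suppose that these writes and the absolute row sums of $B$ are at most $M\ge1$. After dividing the writes by $M$, a layer that tolerates perturbations of size $2^{-p}$ is simulated by $D^2$ channels at precision $p+2\log M$. The number of channels does not depend on the state dimension. Our bounds thus improve on counting when the state dimension is large compared with the width, which is also the regime of \citet{ranmilo}.

\section{Time-Invariant Networks via Moments}\label{sec:lti}
The construction of Section~\ref{sec:store} needs a varying step size. In this section we show that a real network with fixed step sizes gains nothing from a wide range of rates, but still stores order $p^2$ bits per channel. There are two parts.
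\begin{itemize}
\item With rates $1,\dots,N$, a channel records $N$ moments of the bits written to it. We decode order $N^2$ bits from noisy values of these moments.
\item After a long enough wait, old inputs affect a layer only through a narrow effective range of rates. We apply Lemma~\ref{lem:cover} to that range.
\end{itemize}

\begin{theorem}[Time-invariant real networks]\label{thm:lti}
Let $1\le H\le t$.
\begin{enumerate}
\item[(i)] Some one-layer time-invariant network with $H$ channels, each with spectrum $\{1,\dots,N\}$ for $N=O(\sqrt{t/H})$, copies $t$ bits at precision $5N+\log t+3$.
\item[(ii)] If a time-invariant real network with $H$ channels, $L$ layers and arbitrary spectra copies $t$ bits at precision $p$, then
\[t=O\big(H\log(2L)\,(p+\log t)^2\big).\]
\end{enumerate}
For fixed $L$, magnitude $\exp(\Theta(\sqrt{t/H}))$ is necessary and sufficient for such networks, up to factors polynomial in $t$.
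\end{theorem}

\paragraph{Decoding the moments.}
We use a polynomial of Fej\'er type, in the manner of \citet{bek} and \citet{kr}, and keep track of its coefficients.

\begin{lemma}\label{lem:peak}
Let $m\ge1$ and $N=2\lceil3\sqrt m\rceil$. There is a real polynomial $\varphi(z)=\sum_{j=1}^N\varphi_jz^j$ such that
\[
\varphi(1)=1,\qquad\sum_{r\ge1}|\varphi(e^{-r/m})|<\tfrac14,\qquad\sum_j|\varphi_j|\le3^N.
\]
\end{lemma}
\begin{proof}
Let $n=N/2$, let $T_n$ be the Chebyshev polynomial of degree $n$, and set
\[
\varphi(z)=\Big(\frac{z\,(1-T_n(z))}{n^2(1-z)}\Big)^2.
\]
We have $\varphi(1)=1$ because $T_n(1)=1$ and $T_n'(1)=n^2$. At $z=e^{-r/m}$ we have $|T_n(z)|\le1$ and $z/(1-z)\le m/r$. Hence $0\le\varphi(z)\le4m^2/(n^4r^2)\le4/(81r^2)$, which gives the second property.

The recurrence $T_{n+1}=2zT_n-T_{n-1}$ shows that the absolute values of the coefficients of $T_n$ sum to at most $3^n$. Each of the $n$ coefficients of $(1-T_n)/(1-z)$ is a partial sum of coefficients of $1-T_n$. So $\sum_j|\varphi_j|\le((1+3^n)/n)^2\le3^N$.
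\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}(i)]
Let $m=\lceil t/H\rceil$, and take $N$ and $\varphi$ from Lemma~\ref{lem:peak}. Every channel has gate $1$ and step size $\Delta=1/(Hm)\le1/t$. Channel $c$ writes the current token when $s\equiv c\pmod H$, and writes zero otherwise. At a step $T\in\{t+1,\dots,2t\}$ its state is
\[
h_T(j)=\sum_{s\le t,\ s\equiv c\ (\mathrm{mod}\ H)}x_se^{-j\Delta(T-s)}+\xi_j,\qquad|\xi_j|\le2t\,2^{-p}.
\]
We recover its bits from the newest to the oldest. To find $x_s$, subtract the terms of the newer bits and multiply by $e^{j\Delta(T-s)}\le e^{2N}$. With the convention that $x_i=0$ for $i\le0$, this gives
\[
y_j=\sum_{r\ge0}x_{s-rH}\,(e^{-r/m})^j+\xi_j',\qquad|\xi'_j|\le2t\,e^{2N}2^{-p}.
\]
For $p=5N+\log t+3$, Lemma~\ref{lem:peak} and the inequality $3e^2<2^5$ yield
\[
\Big|\sum_j\varphi_jy_j-x_s\Big|<\tfrac14+2t\,(3e^2)^N2^{-p}\le\tfrac12 .
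\]
Rounding recovers $x_s$.
\end{proof}

\paragraph{Erasing information one layer at a time.}
An upper layer can keep rewriting old information as long as a lower layer still holds it. We therefore remove the information from the bottom layer first.

\begin{proof}[Proof of Theorem~\ref{thm:lti}(ii)]
Since $H\ge L$, we may assume $t\ge4L$. Let
\[\delta=\lfloor t/(2L)\rfloor\ge t/(4L),\qquad t_\ell=\lfloor t/2\rfloor+\ell\delta\le t\quad(0\le\ell\le L).\]
Let $X_0$ be the set of strings that vanish after position $t_0$. We construct sets $X_0\supseteq X_1\supseteq\dots\supseteq X_L$. For each $x\in X_\ell$ we also construct an adversary that perturbs each layer $j\le\ell$ once, just after step $t_j$, and leaves the higher layers alone. The invariant is that, once the perturbation after step $t_\ell$ has been made, the states of layers $1,\dots,\ell$ are the same for all $x\in X_\ell$.

Suppose this holds for some $\ell<L$. The tokens after step $t_\ell$ are common to all these runs. Layers $1,\dots,\ell$ therefore continue to agree, and so do the writes of layer $\ell+1$ after step $t_\ell$.

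Consider a channel of layer $\ell+1$. Its multipliers $\lambda=ge^{-a\Delta}$ lie in $[-1,1]$ and share the sign of $g$. Its state at step $t_{\ell+1}$ is a term common to all $x\in X_\ell$ plus
\[
f_x(\lambda)=\sum_{\tau=\delta}^tc_{x,\tau}|\lambda|^\tau,\qquad c_{x,\tau}\in[-1,1].
\]
Let $P=p+\log t+1$. If $|\lambda|^\delta\le2^{-P}$, then $|f_x(\lambda)|\le2^{-p}/2$ for every $x$. Every other multiplier has $|\lambda|=2^{-b}$ with $0\le b<P/\delta$, and for these
\[
2^{-P}f_x(\lambda)=\sum_{\tau=\delta}^t\big(c_{x,\tau}2^{P\tau/t-P}\big)\,2^{-(b+P/t)\tau}.
\]
This has the form \eqref{eq:laplace} with the real rates $(b+P/t)\ln2$. Their log-range is at most $\ln(1+t/\delta)\le\ln(1+4L)$. Apply Lemma~\ref{lem:cover} at precision $p+P$, and then Lemma~\ref{lem:energy}. They partition $X_\ell$ into $2^{O(P^2\log(2L))}$ classes, within each of which the states of this channel differ by at most $2^{-p}$.

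Intersect these partitions over the channels of layer $\ell+1$, and let $X_{\ell+1}$ be a largest class. After step $t_{\ell+1}$, the adversary moves the states of this layer to those of one fixed member of $X_{\ell+1}$. This does not affect lower layers, so the invariant holds for $\ell+1$.

All strings in $X_L$ produce the same outputs after step $t$. Since the network copies correctly,
\[1=|X_L|\ge2^{\lfloor t/2\rfloor-O(HP^2\log(2L))},\]
which is the claimed bound.
\end{proof}

\subsection{Comparison with Continuous Inputs}
For $H=1$, the network of Theorem~\ref{thm:lti}(i) is an ordinary linear recurrence with $w_s=x_s$, followed by a nonlinear readout. Its $O(\sqrt t)$ precision depends on the input being discrete.

Suppose instead that $w_s=x_s$ ranges over $[-1,1]$, and let $n=\lfloor(t-1)/3\rfloor$. Divide $(\lambda-\lambda^3)^n$ by the largest absolute value of its coefficients. The result has modulus at most $2^{-n}$ on $[-1,1]$. Its coefficients, fed in reverse order, form an input that has an entry $\pm1$ and whose state at step $t$ is within $2^{-n}$ of zero for any real multipliers. So no readout copies all such inputs with error below $1/2$ unless $p>n$. This is the familiar ill-conditioning of real Vandermonde matrices used by \citet{orvieto}.

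For this architecture, the suggestion of \citet{mamba} thus holds in part. Discrete inputs lower the precision that real rates need from $\Omega(t)$ to $\Theta(\sqrt t)$, but not to the $O(\log t)$ that complex rates achieve.

\section{Omitted Proofs}\label{sec:omitted}
\subsection{The magnitude bounds in Theorems~\ref{thm:mag} and~\ref{thm:lti}}
\begin{lemma}\label{lem:lip}
If an $L$-layer network copies $t$ bits with magnitude $W$, then after its output is rounded it copies $t$ bits at precision $O(L\log(tW))$.
\end{lemma}
\begin{proof}
Compare the exact run with a run whose perturbations have size at most $\eta$. Let $\varepsilon_\ell$ be the largest difference between corresponding updated states in layers $1,\dots,\ell$ over all $2t$ steps, with $\varepsilon_0=0$.

The controls of layer $\ell$ differ by at most $W\varepsilon_{\ell-1}$. Since $|e^{-a\Delta}-e^{-a\Delta'}|\le|a|\,|\Delta-\Delta'|$, its multipliers differ by at most $(W+W^2)\varepsilon_{\ell-1}$. Exact states have modulus at most $2t$, and all multipliers have modulus at most one. One step therefore increases the difference in layer $\ell$ by at most
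\[\eta+\big(W+2t(W+W^2)\big)\varepsilon_{\ell-1}\le\eta+5tW^2\varepsilon_{\ell-1}.\]
Hence $\varepsilon_\ell\le2t\eta+10t^2W^2\varepsilon_{\ell-1}$, and by induction $\varepsilon_L\le(12t^2W^2)^L\eta$. For $1/\eta=7W(12t^2W^2)^L$ the output changes by less than $1/6$, so it still rounds to the correct bit.
\end{proof}

\paragraph{Lower bounds.}
A real network of magnitude $W$ has log-range at most $2\ln W$. Lemma~\ref{lem:lip} and Theorem~\ref{thm:real}, with $R=1+2\ln W$, give $t=O(HL^2\log^3(tW))$. If the network is time-invariant, Theorem~\ref{thm:lti}(ii) gives $t=O(HL^2\log(2L)\log^2(tW))$.

\paragraph{Upper bounds.}
In both of our constructions the controls do not depend on the states. At each step after $t$, the decoder recovers all of $x$ despite any error of size $2^{-p}$ in the state. The exact states of distinct strings are therefore more than $2^{-p}$ apart in the sup norm. Writing $h^x$ for the exact joint state of all channels at step $t+i$, the map
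\[h\mapsto\min_x\big(x_i+2^p\|h-h^x\|_\infty\big)\]
is a $2^p$-Lipschitz output map that is correct in exact arithmetic.

In Theorem~\ref{thm:lti}(i) the rates lie in $[1,N]$ and $\Delta\le1$. The magnitude is thus at most $2^p=8t\cdot2^{5N}$.

For Theorem~\ref{thm:mag}, use the construction in the proof of Theorem~\ref{thm:real} with $R=q=((t/H+4)/\gamma)^{1/3}$. The rates lie in $[1,e^q]$, and $p=q+3\log t+7$. A nonempty block $i$ satisfies $8\nu\le r_i\le\|v_i\|_2\le\sqrt t\,e^{-\tau_i}$, so $\tau_i\le p$. All step sizes are therefore at most $p$, and the magnitude is at most $\max(e^q,2^p)$. \qed

\subsection{Proof of Proposition~\ref{prop:init}}
\paragraph{Real rates.}
The rates below $p$ contribute at most $p^2$ to $\Cc_A(p)$. The others have log-range at most $\ln(N/p)$, so Lemma~\ref{lem:energy} gives the upper bound.

For the lower bound, let $S$ consist of the numbers $\lceil pe^{20i/p}\rceil$ for integers $0\le i\le(p/20)\ln(N/p)$. They lie in $A$. Rounding up increases a logarithm by at most $1/p$, so their natural logarithms are at least $19/p$ apart. By \eqref{eq:spaced}, $-\log\Pi(S)\le p|S|/5$. Hence $\Cc_A(p)\ge\frac45p|S|\ge p^2\ln(N/p)/25$.

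\paragraph{Complex rates.}
Two rates whose indices differ by $d$ contribute the factor $(1+1/(\pi d)^2)^{-1/2}$ to $\Pi(A)$, and there are fewer than $N$ such pairs. Euler's product gives $\prod_{d\ge1}(1+1/(\pi d)^2)=\sinh1$. Thus $\log\Pi(A)\ge-\frac N2\log\sinh1\ge-N/8$. The upper bound holds because $\Pi(S)\le1$ for every $S$. \qed

\subsection{The complex construction in Table~\ref{tab:main}}
For completeness we state the known Fourier construction in our model. Take one channel with rates $a_j=\frac12+\ii\pi j$ for $|j|\le t$. Let $N=2t+1$, $\Delta=2/N$ and $g=1$, and let the channel write the current token. For $t<T\le2t$, Fourier inversion gives
\[
x_{T-t}=\frac{e^{t/N}}N\sum_{j=-t}^te^{2\pi\ii jt/N}\,h_T(a_j).
\]
This readout is $\sqrt e$-Lipschitz. The network therefore copies $t$ bits with magnitude $O(t)$ and, after rounding, at precision $\log t+3$.

\begin{thebibliography}{99}
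\small
\bibitem[Babai(1986)]{babai}
L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 6, 1986.

\bibitem[Borwein et~al.(1999)]{bek}
P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proceedings of the London Mathematical Society}, 79, 1999.

\bibitem[Boyd and Doyle(1987)]{bd}
S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems \& Control Letters}, 9, 1987.

\bibitem[Fisher and Micchelli(1980)]{fm}
S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Mathematical Journal}, 47, 1980.

\bibitem[Ganguli et~al.(2008)]{ganguli}
S.~Ganguli, D.~Huh, and H.~Sompolinsky. Memory traces in dynamical systems. \emph{Proceedings of the National Academy of Sciences}, 105, 2008.

\bibitem[Goreinov and Tyrtyshnikov(2001)]{gt}
S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.

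\bibitem[Grazzi et~al.(2025)]{grazzi}
R.~Grazzi, J.~Siems, A.~Zela, J.~K.~H. Franke, F.~Hutter, and M.~Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. In \emph{ICLR}, 2025.

\bibitem[Gu and Dao(2024)]{mamba}
A.~Gu and T.~Dao. Mamba: Linear-time sequence modeling with selective state spaces. In \emph{COLM}, 2024.

\bibitem[Gu et~al.(2022a)]{s4}
A.~Gu, K.~Goel, and C.~R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.

\bibitem[Gu et~al.(2022b)]{s4d}
A.~Gu, A.~Gupta, K.~Goel, and C.~R\'e. On the parameterization and initialization of diagonal state space models. In \emph{NeurIPS}, 2022.

\bibitem[Jelassi et~al.(2024)]{jelassi}
S.~Jelassi, D.~Brandfonbrener, S.~M. Kakade, and E.~Malach. Repeat after me: Transformers are better than state space models at copying. In \emph{ICML}, 2024.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
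A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14, 1959.

\bibitem[Krasikov and Roditty(1997)]{kr}
I.~Krasikov and Y.~Roditty. On a reconstruction problem for sequences. \emph{Journal of Combinatorial Theory, Series A}, 77, 1997.

\bibitem[Muca Cirone et~al.(2024)]{cirone}
N.~Muca Cirone, A.~Orvieto, B.~Walker, C.~Salvi, and T.~Lyons. Theoretical foundations of deep selective state-space models. In \emph{NeurIPS}, 2024.

\bibitem[Orvieto et~al.(2024)]{orvieto}
A.~Orvieto, S.~De, C.~Gulcehre, R.~Pascanu, and S.~L. Smith. Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues. In \emph{ICML}, 2024.

\bibitem[Ran-Milo et~al.(2024)]{ranmilo}
Y.~Ran-Milo, E.~Lumbroso, E.~Cohen-Karlik, R.~Giryes, A.~Globerson, and N.~Cohen. Provable benefits of complex parameterizations for structured state space models. In \emph{NeurIPS}, 2024.

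\bibitem[Sarrof et~al.(2024)]{sarrof}
Y.~Sarrof, Y.~Veitsman, and M.~Hahn. The expressive capacity of state space models: A formal language perspective. In \emph{NeurIPS}, 2024.

\bibitem[Shankar and Howard(2012)]{shankar}
K.~H. Shankar and M.~W. Howard. A scale-invariant internal representation of time. \emph{Neural Computation}, 24, 2012.

\bibitem[Widom(1972)]{widom}
H.~Widom. Rational approximation and $n$-dimensional diameter. \emph{Journal of Approximation Theory}, 5, 1972.

\bibitem[Willerton(2014)]{willerton}
S.~Willerton. On the magnitude of spheres, surfaces and other homogeneous spaces. \emph{Geometriae Dedicata}, 168, 2014.
\end{thebibliography}

\end{document}
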